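# Learning Models from Data with Hidden Variables: One Continuous Covariate Identifies the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Misclassification and unmeasured confounding bias the conclusions of observational studies. When no validation data or instrument is available, analysts can fit a joint parametric model and sum out the hidden variables, but the identifiability of such models has had to be settled one model and one link function at a time. We prove a general theorem. In any real-analytic index model that satisfies a linear independence condition, one continuous covariate has, at almost every parameter, the identifying power of a separate unbounded instrument for every index. We then apply this to arbitrary acyclic networks of binary regressions with arbitrary analytic links. For almost every parameter, the observed nodes determine the number of hidden nodes, the graph, and every regression, up to relabeling, among all networks with no more parameters. A single observed node suffices. For logit, probit, and complementary log-log links we give explicit conditions on the coefficients. In particular, the effect of an exposure is generically identified from one report whose errors go in both directions and depend on the covariates and the outcome, even with a misclassified outcome and any number of hidden binary confounders. A lower bound shows that the required sample size can be very large.

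## 1 Introduction

The variables that matter most in an observational study are often the ones that are not recorded correctly. Subjects misreport drug use, diagnoses contain errors, and confounders go unmeasured. The *full likelihood* approach specifies a regression for each true variable and each report, and then marginalizes over whatever is hidden (Carroll et al., 2006). It can only work if the observed distribution determines those regressions.

Adams et al. (2019) showed that this can happen with a single report of a binary exposure. Their result assumes that the report has no false positives and that the underreporting rate is the same for all subjects. Identification then follows from the shape of the propensity model, which they check for three link functions. They leave open whether the assumptions on the errors can be removed. Duan et al. (2021) resolve the logistic model with a misclassified outcome and constant error rates, and remark that differential errors will need to be studied case by case.

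Behind these questions is a broader one: how much hidden structure can the form of a regression identify? We show that, for networks of binary regressions, it generically identifies all of it. We make three contributions.

First, we prove that one continuous covariate, on however short an interval, generically substitutes for a full set of instruments (Theorem 1). The theorem concerns global identifiability and is not restricted to binary hidden variables.

Second, we prove that a generic network of binary regressions is determined by its observed nodes, whatever its graph and its analytic links (Theorem 2). All regressions use the same covariates, and no hidden node needs a proxy of its own.

Third, for the three links of Adams et al., we replace "almost every" by explicit conditions (Theorem 3). For probit networks it is enough that every edge has an effect and that the coefficients of one continuous covariate are nonzero and distinct in absolute value.

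Section 5 shows where these results stop and what they can cost in sample size. Section 6 applies them to misclassification and underreporting.

## 2 Background

We first review the two sources of identification that Theorem 1 connects.

### 2.1 Identifiability from functional form

Let $A$ be an exposure and $\tilde A$ a report that misses a fraction $\tau$ of exposed subjects. Then

$$p(\tilde A=1\mid x)=(1-\tau)\,p(A=1\mid x).$$

A nonconstant logistic curve multiplied by a number below one is no longer logistic, so $\tau$ can be recovered under a logistic propensity model. This is the argument of Adams et al. (2019). It depends on $\tau$ being a constant, and it does not apply when the errors follow a regression of their own.

### 2.2 Identifiability from instruments

Suppose instead that some variable shifts the linear predictor of $A$ over the whole real line and enters no other regression. Sending it to infinity forces $A=1$ and reveals the error rate directly. This is *identification at infinity* (Chamberlain, 1986; Heckman, 1990). Such arguments need little information about the link function, but they require instruments that studies rarely have. We will show that they can generically be used even when the instruments do not exist.

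## 3 Model

**Covariates:** Let $\mathcal X\subset\mathbb R^d$ be a dense subset of the support of the covariates $X$. Each regression uses continuous features $z(x)=(z_0,\dots,z_q)$, with $z_0=1$ and $z_1=x_1$. Let $\mathcal V$ be their span as functions on $\mathcal X$, and let $\mathcal V^2\supseteq\mathcal V$ be the span of their pairwise products. We assume throughout:

- **(X1)** The features are linearly independent on $\mathcal X$.
- **(X2)** $\mathcal X$ is a union of nondegenerate segments parallel to the $x_1$ axis, on each of which the features are polynomials in $x_1$.
- **(X3)** If $h\in\mathcal V$ and $h\mathcal V\subseteq\mathcal V$, then $h$ is constant.

Thus $x_1$ is continuous, while the other covariates may be discrete. For $z(x)=(1,x)$, (X3) follows from (X2). Indeed, if $h$ and $x_1h$ are affine, differentiating along a segment shows that $h$ equals the coefficient of $x_1$ in $x_1h$. For polynomial or spline features on a box, (X3) holds because all powers of $h$ lie in $\mathcal V$, so $h$ takes finitely many values.

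**Index models:** An *index model* is a real-analytic map $G:\mathbb R^N\times\Theta\to\mathbb R^m$, where $\Theta\subseteq\mathbb R^p$ is open and connected. Its parameter is $\eta=(B,\theta)$ with $B\in\mathbb R^{N\times(q+1)}$, and its dimension is $n=N(q+1)+p$. The data reveal the function

$$f_\eta(x)=G(Bz(x);\theta),\qquad x\in\mathcal X. \tag{1}$$

Typically $f_\eta(x)$ is a vector of conditional probabilities. We call the model *regular* if, for some $\theta$, the $N+p$ functions $\partial_{t_i}G(t;\theta)$ and $\partial_{\theta_k}G(t;\theta)$ are linearly independent over the polynomial ring $\mathbb R[t_1,\dots,t_N]$.

**Networks:** A *link* is a real-analytic, strictly increasing function $F:\mathbb R\to(0,1)$ with limits $0$ and $1$. (This is the inverse link in the usual terminology.) A *network* consists of binary variables $V_1,\dots,V_N$ that factorize, given $X$, over a directed acyclic graph, with

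$$p(V_i=1\mid V_{\mathrm{pa}(i)}=u,\;x)=F_i\big(B_iz(x)+c_i(u)\big). \tag{2}$$

Here $F_i$ is a link and $B_i$ is row $i$ of $B$. The function $c_i$ is a linear combination of all the parent main effects and any chosen products of distinct parents. Its coefficients, over all $i$, form $\theta\in\mathbb R^p$. We call (2) the *kernel* of node $i$.

A nonempty set $O$ of nodes is observed. We require every hidden node to have a directed path to $O$, since other hidden nodes can be deleted. The distribution of $V_O$ given $x$ is an index model with indices $t_i=B_iz(x)$.

The edges are *active* if changing any one coordinate of any $u$ changes $c_i(u)$. This holds for almost every $\theta$. Without interactions, it says that the edge coefficients are nonzero.

Two networks are *equivalent* if, after one renaming of the hidden nodes and an exchange of the labels $0$ and $1$ at some of them, they have the same kernels at every $x\in\mathcal X$. Equivalent networks have the same edges, apart from edges with no effect. They also have the same joint distribution and the same distribution under every intervention.

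## 4 Identifiability

We prove the general theorem first, then its consequence for networks, and then the explicit conditions. Stars mark a competing model. We repeatedly use the fact that a real-analytic function on a connected open set is either identically zero or nonzero almost everywhere. In particular, if finitely many functions depend analytically on a parameter and are linearly independent at one parameter value, then they are independent on an open set of full measure. To see this, take a nonzero determinant of their values.

### 4.1 From one covariate to a full set of instruments

Call $\eta$ *good* if the relation

$$\sum_i r_i(x)\,\partial_{t_i}G(Bz(x);\theta)+\sum_k s_k(x)\,\partial_{\theta_k}G(Bz(x);\theta)=0\quad\text{on }\mathcal X, \tag{3}$$

with $r_i,s_k\in\mathcal V^2$, forces all $r_i$ and $s_k$ to vanish. This is linear independence of a finite family of functions.

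**Lemma 1.** *In a regular model, the good parameters form an open set of full measure.*

*Proof.* It suffices to find one good parameter. Choose $\theta$ as in the definition of regularity, and call the partial derivatives $g_1,\dots,g_{N+p}$. We claim that for almost every $w\in\mathbb R^N$, the functions $\xi\mapsto g_k(\xi w)$ are independent over $\mathbb R[\xi]$.

Fix a degree $D$. Let $g_{k,l}$ be the homogeneous Taylor term of $g_k$ at $0$ of degree $l$, with $g_{k,l}=0$ for $l<0$. A relation $\sum_k\sum_{j\le D}a_{kj}\xi^jg_k(\xi w)=0$ is equivalent to

$$\sum_{k,j}a_{kj}\,g_{k,l-j}(w)=0\quad\text{for all }l\ge0. \tag{4}$$

Suppose all maximal minors of this linear system vanish identically in $w$. Then it has a nonzero solution in rational functions of $w$, and hence one in polynomials $a_{kj}(w)$. Let $a^e_{kj}$ be the homogeneous part of $a_{kj}$ of degree $j+e$, and choose $e\in\mathbb Z$ for which these are not all zero. Taking the part of degree $l+e$ in (4) shows that the $a^e_{kj}$ also solve (4). Summing over $l$ gives

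$$\sum_k\Big(\sum_j a^e_{kj}(w)\Big)g_k(w)=0$$

near $0$, and therefore everywhere. The terms of each inner sum have different degrees, so some inner sum is nonzero. This contradicts regularity. Hence some maximal minor is a nonzero polynomial, and the claim follows by intersecting over $D$.

Take such a $w$ and choose $B$ with $Bz(x)=x_1w$. On each segment in (X2), relation (3) has polynomial coefficients and extends to all real $x_1$. Its coefficients therefore vanish on every segment. ∎

The next lemma says that a coincidence between two models at a generic parameter persists under perturbation.

**Lemma 2.** *Let $G$ and $G^*$ be regular, with dimensions $n^*\le n$. For almost every $\eta_0$, and every $\eta_0^*$ with $f^*_{\eta_0^*}=f_{\eta_0}$, the following hold. Both parameters are good, $n^*=n$, and there is an analytic diffeomorphism $\psi$ between neighborhoods of them with $\psi(\eta_0)=\eta_0^*$ and $f^*_{\psi(\eta)}=f_\eta$.*

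*Proof.* At a good parameter, the $n$ derivatives of $f_\eta$ with respect to $\eta$ are independent functions of $x$. So we can cover the good set by countably many open sets $U$, each with a list $E$ of $n$ point evaluations of coordinates, such that $\eta\mapsto Ef_\eta$ is a diffeomorphism from $U$ onto an open set. Choose pairs $(U^*,E^*)$ likewise for the competitor.

Discard the parameters $\eta$ that are not good. Let $S^*$ be the set of competitor parameters that are not good if $n^*=n$, and the set of all competitor parameters if $n^*<n$. In either case the image of $S^*$ under the smooth map $Ef^*$ is null in $\mathbb R^n$. Discard its preimage in each $U$. For the remaining $\eta_0$, a match requires $n^*=n$ and a good $\eta_0^*$.

For each $(U^*,E^*)$, define the analytic map

$$\psi(\eta)=\big(E^*f^*|_{U^*}\big)^{-1}(E^*f_\eta)$$

on the open set where this makes sense. On each connected component, the identity $f^*_{\psi(\eta)}=f_\eta$ holds either everywhere or on a null set. Discard these countably many null sets.

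If $\eta_0$ remains and matches $\eta_0^*\in U^*$, then $\psi(\eta_0)=\eta_0^*$, so the identity holds near $\eta_0$. The derivatives of $f_\eta$ are independent there, so $D\psi$ is injective and hence invertible. ∎

**Theorem 1.** *Let $G$ and $G^*$ be regular index models with $n^*\le n$; they may be the same model. For almost every $(B,\theta)$ and every $(B^*,\theta^*)$, the following are equivalent.*

1. *$G(Bz(x);\theta)=G^*(B^*z(x);\theta^*)$ for all $x\in\mathcal X$.*
2. *$N^*=N$, and there is an invertible matrix $M$ such that*
$$G(Bz(x)+s;\theta)=G^*(B^*z(x)+Ms;\theta^*)\quad\text{for all }x\in\mathcal X,\ s\in\mathbb R^N.$$

*Proof.* Setting $s=0$ shows that 2 implies 1. For the converse, take $\psi$ from Lemma 2 and regard $(B^*,\theta^*)$ as a function of $(B,\theta)$. Shrink the neighborhoods so that all parameters in them are good.

Write $D_{ia}=\partial/\partial B_{ia}$. Every function of the form (1) satisfies

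$$D_{ia}f_\eta(x)=z_a(x)\,D_{i0}f_\eta(x). \tag{5}$$

Apply the chain rule to $f_\eta=f^*_{\psi(\eta)}$ on both sides of (5). The result is a relation of the form (3) for the competitor. Its coefficients must vanish, so on $\mathcal X$

$$(D_{ia}B^*)\,z=z_a\,(D_{i0}B^*)\,z,\qquad D_{ia}\theta^*=z_a\,D_{i0}\theta^*. \tag{6}$$

Since $z_1$ is not constant, the second equation gives $D_{i0}\theta^*=0$, and then $D_{ia}\theta^*=0$ for all $a$. Thus $\theta^*$ does not depend on $B$.

The first equation says that multiplication by any coordinate of $(D_{i0}B^*)z$ maps $\mathcal V$ into itself. By (X3), coordinate $j$ is constant in $x$. Call it $M_{ji}$. By (6) and (X1),

$$\frac{\partial B^*_{jb}}{\partial B_{ia}}=M_{ji}\,\mathbf 1\{a=b\}.$$

Fix $\theta$ and let $B$ range over a small box. Column $a$ of $B^*$ depends only on column $a$ of $B$, with Jacobian $M$. So $M$ is a function of column $0$ alone, and also a function of column $1$ alone. It is therefore constant, and $B^*=MB+C$ for a constant matrix $C$.

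For fixed $x$, varying the intercepts moves $Bz(x)$ through an open set. By analyticity,

$$G(t;\theta)=G^*(Mt+Cz(x);\theta^*)\quad\text{for all }t\in\mathbb R^N.$$

Taking $t=Bz(x)+s$ gives the identity in 2. If $Mv=0$, then $\sum_iv_i\partial_{t_i}G=0$, so $v=0$ because $\eta$ is good. Thus $M$ is injective and $N\le N^*$. The same argument applied to $\psi^{-1}$ gives $N^*\le N$, so $M$ is invertible. ∎

The coordinates of $s$ play the role of instruments: each moves one index over the whole real line. The theorem says that two parameters that agree on the actual data also agree in this ideal experiment, up to a linear recoding of the instruments.

### 4.2 Networks with arbitrary links

To apply Theorem 1, we show that every network is regular (Lemmas 3 and 4) and is identified in the ideal experiment (Lemma 5).

**Lemma 3.** *For every link $F$ and $k\ge0$, there is $\beta\in\mathbb R^k$ such that the functions $p_u(t)=F(t+\beta\cdot u)$, $u\in\{0,1\}^k$, have the following properties over the field $\mathbb R(t)$.*

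1. *The functions $1$ and $p_u$ are linearly independent.*
2. *For every $\bar u$, the derivative $p_{\bar u}'$ is not in the span of the differences $p_u-p_{\bar u}$.*

*Proof.* Let $\ell_1,\dots,\ell_r$ be distinct linear forms. We first show that $1$ and the functions $F(t+\ell_j(\beta))$ are independent over $\mathbb R[t]$ for almost every $\beta$.

Fix a degree $D$ and a point $\beta_0$ at which the forms take distinct values. As $L\to\infty$,

$$F\big(Ls+\ell_j(L\beta_0)\big)\to\mathbf 1\{s>-\ell_j(\beta_0)\}$$

boundedly and almost everywhere in $s$. The functions $s^e$ and $s^e\mathbf 1\{s>-\ell_j(\beta_0)\}$, $0\le e\le D$, are independent on a large interval. Convergence of Gram determinants shows that for large $L$ there is no relation of degree at most $D$ at $\beta=L\beta_0$. So there is none at almost every $\beta$. Intersecting over $D$ proves the assertion, and with it property 1 for almost every $\beta$.

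Property 2 is immediate for $k=0$. Otherwise fix $\bar u$. Apply the assertion, on pairs $(\beta,\tilde\beta)$, to the forms $0$, $\beta\cdot(u-\bar u)$ and $\tilde\beta\cdot(u-\bar u)$ for $u\ne\bar u$. If property 2 fails at $\beta$, then translating $t$ gives

$$F'(t)=\sum_{u\ne\bar u}r_u(t)\big[F(t+\beta\cdot(u-\bar u))-F(t)\big]$$

with rational $r_u$. If it also fails at $\tilde\beta$, subtract the two expansions. For almost every pair, independence then forces all $r_u=0$, which is impossible because $F'\not\equiv0$. By Fubini's theorem, property 2 fails only on a null set. ∎

**Lemma 4.** *Every network is regular.*

*Proof.* Set the interactions to zero and choose the main effects at each node by Lemma 3. Put $p_{iu}=F_i(t_i+c_i(u))$. Then $G=Q(p)$ for a polynomial map $Q$, each of whose terms is a product of one factor $p_{iu}$ or $1-p_{iu}$ per node.

The constant, the main effects and the interactions are independent functions of $u$. So a nontrivial polynomial relation among the derivatives of $G$ gives

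$$\sum_{i,u}R_{iu}(t)\,p_{iu}'(t_i)\,\frac{\partial Q}{\partial p_{iu}}(p(t))=0, \tag{7}$$

with polynomials $R_{iu}$ not all zero. Fix a topological order. Let $i$ be the last node with some $R_{i\bar u}\ne0$, and choose a directed path, possibly of length zero, from $i$ to an observed node $o$. By summing coordinates, we may replace $Q$ in (7) by the probability that $V_o=1$.

For each node $j$, let $W_j$ be the $\mathbb R(t_j)$-span of $1$, the $p_{ju}$ and the $p_{ju}'$. Let $\lambda_j:W_j\to\mathbb R(t_j)$ be any $\mathbb R(t_j)$-linear map with $\lambda_j(1)=1$. Then (7) remains true when every $p_{ju}$ and $p'_{ju}$ is replaced by its image under $\lambda_j$. To see this, expand the $R$'s into monomials. Since the variables $t_j$ are separate, (7) is then an identity in the real tensor product $\bigotimes_jW_j$, and we may apply $\bigotimes_j\lambda_j$.

By Lemma 3, neither $1$ nor $p_{i\bar u}'$ lies in the span of the differences $p_{iu}-p_{i\bar u}$. We can therefore choose $\lambda_i$ with $\lambda_i(1)=1$, with $\lambda_i(p'_{i\bar u})\neq0$, and with all $\lambda_i(p_{iu})$ equal to one value $a$.

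For $j\ne i$, Lemma 3 lets us prescribe the values $\lambda_j(p_{ju})$ freely. Choose them in $\{0,1\}$ so that each later node on the path copies its predecessor, each node off the path is constant, and the parents of $i$ take the values $\bar u$.

With these kernels $V_o=V_i$. If we vary only the kernel of a node earlier than $i$, then $Q$ stays equal to $a$. If we vary only the kernel of $i$, then $Q=p_{i\bar u}$. These are polynomial identities, so they remain valid when $a$ is a rational function. Nodes later than $i$ have zero coefficients. Hence (7) reduces to $R_{i\bar u}\,\lambda_i(p'_{i\bar u})=0$, a contradiction. ∎

In the next lemma the parent coefficients are fixed and omitted from the notation. We write $e_i$ for the standard basis vectors.

**Lemma 5.** *Let $G$ come from a network with active edges, and $G^*$ from any network with the same observed nodes. Suppose $G(t)=G^*(Mt+\rho)$ for all $t$, with $M$ invertible. Then there is a bijection $i\mapsto i^*$ fixing $O$ such that row $i^*$ of $M$ is $\mu_ie_i$, with $\mu_i>0$ for $i\in O$. After exchanging the labels of $i^*$ whenever $\mu_i<0$, the kernels at $t$ and at $Mt+\rho$ agree for all $t$.*

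*Proof.* Replace $t$ by $t+Lv$ and let $L\to\infty$. In the first network, each node with $v_j\ne0$ becomes clamped at $\mathbf 1\{v_j>0\}$, and the other nodes keep their kernels. The same happens in the competitor, with $Mv$ in place of $v$.

*Observed nodes.* For $o\in O$, the limiting probability of $V_o=1$ is $1$ if $v_o>0$, is $0$ if $v_o<0$, and lies strictly between if $v_o=0$. So $(Mv)_o$ always has the sign of $v_o$, and row $o$ is a positive multiple of $e_o$.

Call $i$ *matched* if some row $i^*$ of $M$ is a nonzero multiple of $e_i$. Such a row is unique.

*Reading a kernel along a path.* Let $\pi=(i,i_1,\dots,i_k)$ be a shortest directed path from $i$ to $O$, ending at $o$. Suppose that $i_1,\dots,i_k$ are matched and that $\pi^*=(j,i_1^*,\dots,i_k^*)$ is a directed path to $o$ in the competitor. Suppose also that row $j$ of $M$ is

$$\mu e_i+\sum_{l=1}^k\nu_le_{i_l},\qquad\mu\ne0.$$

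Let $Z$ be the space of vectors that vanish on $\pi$. The rows indexed by $\pi^*$ span the annihilator of $Z$. Since $M$ is invertible, no other row vanishes on $Z$. So for $v\in Z$ outside finitely many hyperplanes, the two limits clamp exactly the nodes off $\pi$ and off $\pi^*$. These include all parents of $i$ and of $j$, at values $u(v)$ and $u^*(Mv)$. Equating the limiting probabilities of $V_o=1$ gives

$$\alpha+\Delta\,F_i\big(t_i+c_i(u(v))\big)=\alpha^*+\Delta^*F_j^*\big((Mt+\rho)_j+c_j^*(u^*(Mv))\big). \tag{8}$$

For fixed $v$, the quantities $\alpha,\Delta,\alpha^*,\Delta^*$ depend only on $t_{i_1},\dots,t_{i_k}$.

A shortest path has no chords, so the nodes of $\pi$ form a Markov chain in the limit. Thus $\Delta$ is the product, over the edges of $\pi$, of the change in the child's probability when its predecessor goes from $0$ to $1$. The edges are active, so $\Delta\ne0$.

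Let $t_i\to\pm\infty$ in (8). If $\mu>0$, we get $(\alpha^*,\Delta^*)=(\alpha,\Delta)$. If $\mu<0$, we get $(\alpha^*,\Delta^*)=(\alpha+\Delta,-\Delta)$. Therefore

$$F_j^*\big((Mt+\rho)_j+c_j^*(u^*(Mv))\big)=\begin{cases}F_i\big(t_i+c_i(u(v))\big),&\mu>0,\\[2pt]1-F_i\big(t_i+c_i(u(v))\big),&\mu<0.\end{cases} \tag{9}$$

The right side does not depend on any $t_{i_l}$, and $F_j^*$ is injective. So every $\nu_l=0$, and $i$ is matched with $i^*=j$.

*Induction.* We show by induction on length that every shortest path to $O$ consists of matched nodes and corresponds to a directed path in the competitor. Length zero is done. Suppose this holds for $\pi$, which starts at $i$, and let $(h,\pi)$ be a shortest path.

The edge $h\to i$ is active. So the right side of (9) changes when $v$ crosses the hyperplane $\{v_h=0\}$ of $Z$ at a generic point. The left side must change too. Hence some parent $j$ of $i^*$ has a row whose restriction to $Z$ is a nonzero multiple of $v_h$. That row is a nonzero multiple of $e_h$ plus a combination of the $e_l$ with $l\in\pi$. The preceding step now applies to $(h,\pi)$ and $(j,\pi^*)$, and shows that $h$ is matched with $j$.

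Every node has a path to $O$, so all nodes are matched. As $v$ ranges over $Z$, the nodes off $\pi$ take all configurations. Equation (9) is then the claimed equality of kernels. ∎

**Theorem 2.** *Fix any countable collection of links, and any network with links in that collection. For almost every parameter the following holds. Every network with links in the collection, with no more parameters, and with the same distribution of $V_O$ given $X$, is equivalent to the given one.*

*Proof.* There are countably many choices of competing graph, links and interaction terms, and all are regular by Lemma 4. Discard the null sets that Theorem 1 gives for them, and the parameters whose edges are not active.

For any competitor with the same observed distribution, Theorem 1 gives an invertible $M$. For each $x$, Lemma 5 applies with $\rho=B^*z(x)-MBz(x)$. The relabeling depends only on $M$, so it is the same for all $x$. Taking $t=Bz(x)$ shows that the kernels agree at $x$. ∎

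The competitor's coefficients are unrestricted, and it may have a different graph or a different number of hidden nodes. Some restriction on its size is needed, since a hidden parent with coefficient zero can always be added. If both networks lie outside their exceptional sets, no restriction is needed, because we can apply the theorem to the larger one.

### 4.3 Logit, probit, and cloglog links

Theorem 2 does not say whether a particular parameter is exceptional. For the three most common links, the following conditions guarantee identification. Here the competitor may have any number of edges.

**Theorem 3.** *Let $z(x)=(1,x)$. Consider a network with $N$ nodes, active edges and a common link, and let $w_i$ be the coefficient of $x_1$ at node $i$. Suppose one of the following holds.*

- *The link is logit, and the $w_i$ are linearly independent over $\mathbb Q$.*
- *The link is probit, and the $|w_i|$ are nonzero and distinct.*
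- *The link is complementary log-log (cloglog), and the $w_i$ are nonzero and distinct.*

*Then every network with the same link, at most $N$ nodes, and the same observed distribution is equivalent to it.*

*Proof.* Restrict to a segment from (X2). By analyticity,

$$G(b+\xi w)=G^*(b^*+\xi w^*)\quad\text{for all }\xi\in\mathbb R. \tag{10}$$

We will show that the slopes determine a bijection $i\mapsto i^*$ with $w^*_{i^*}\ne0$, and that (10) still holds when each pair $(i,i^*)$ is given its own variable $\xi_i$. Lemma 5 then applies with $M_{i^*i}=w^*_{i^*}/w_i$ and all other entries zero. This matrix is the same on every segment, so the theorem follows. We use that $G$ depends on every $t_i$, which follows from $\Delta\ne0$ on the left side of (8).

For the logit link, put $y_j=e^{w_j\xi_j}$ and fix $i$. Some coordinate of $G$ has the form

$$\Gamma_0(y_{-i})+\sum_\kappa\Gamma_\kappa(y_{-i})\frac{\kappa y_i}{1+\kappa y_i},$$

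where $\kappa$ runs over distinct positive numbers and some $\Gamma_\kappa\not\equiv0$. The $\Gamma$'s are rational, and their denominators vanish only if some $y_j$ is a negative real number. For this $\kappa$, set all the $\xi_j$ equal to

$$\zeta_l=\frac{-\log\kappa+(2l+1)\pi\sqrt{-1}}{w_i},\qquad l\in\mathbb Z.$$

Then $y_i=-1/\kappa$, and no other $y_j$ is real. By Kronecker's theorem, the points $y_{-i}$ are dense in a product of circles, on which a nonzero polynomial cannot vanish identically. So the meromorphic continuation of the left side of (10) has a pole at some $\zeta_l$.

Some logistic factor of the competitor must have a pole there too. This requires $w_j^*\operatorname{Im}\zeta_l$ to be an odd multiple of $\pi$ for some $j$, so $w_j^*/w_i$ is a nonzero rational. Different $i$ require different $j$. The competitor has at most $N$ nodes, so we obtain the bijection.

Let $r$ be a common denominator of these ratios. Both sides of (10) are rational functions of the $e^{w_i\xi/r}$. These are algebraically independent, because distinct monomials in them have distinct exponential rates. Hence (10) holds with separate variables. The other two links are treated in Appendix A. ∎

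## 5 Near violations

None of the main hypotheses can simply be dropped.

**Genericity:** If all slopes vanish, the data supply only $2^{|O|}-1$ numbers, however large the network is.

**Analyticity:** Consider $A\to Y$ with only $Y$ observed, and a smooth link $F$ that has constant slope $\gamma$ on an interval. While all predictors stay in that interval,

$$p(Y=1\mid x)=F(t_Y)+\gamma\theta F(t_A)$$

is affine in $x$. For a bounded scalar covariate, five parameters collapse to two on an open set.

**Regularity:** Let $G(t)=\operatorname{expit}(t_1^3+t_2^3+t_3^3)$. Its only affine symmetries are permutations. With $z(x)=(1,x_1)$, however, its six parameters enter only through the four coefficients of a cubic.

Even when the hypotheses hold, the information in the data can be small. Adams et al. (2019) observed large errors in simulations when the covariates barely moved the propensity. The next result shows that limited covariate variation is an obstacle for every method.

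**Proposition 1.** *Consider a network with $n$ parameters, $z(x)=(1,x)$, and scalar $X\in[x_0-\varepsilon,x_0+\varepsilon]$ with $\varepsilon\le1$. Put $k=\lfloor(n-1)/(2^{|O|}-1)\rfloor$. Every sphere in parameter space contains two antipodal points, independent of $\varepsilon$, whose Kullback–Leibler divergence per observation is $O(\varepsilon^{2k})$. Distinguishing them therefore requires at least order $\varepsilon^{-2k}$ observations.*

*Proof.* The Taylor coefficients of the observed probabilities at $x_0$, of orders $0$ to $k-1$, define a continuous map from the sphere to $\mathbb R^{k(2^{|O|}-1)}$. This space has dimension at most $n-1$. By the Borsuk–Ulam theorem, two antipodal points have the same image.

Their conditional probabilities differ by $O(\varepsilon^k)$ and are bounded away from zero on $[x_0-1,x_0+1]$. The chi-squared divergence, and hence the Kullback–Leibler divergence, is $O(\varepsilon^{2k})$. Pinsker's inequality gives the last assertion. ∎

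## 6 Misclassification and underreporting

We now return to the effect of an exposure $A$ on an outcome $Y$ when only a report $\tilde A$ is recorded.

**Differential errors and hidden confounders:** Let $U=(U_1,\dots,U_k)$, $k\ge0$, be hidden binary parents of $A$ and $Y$. Include the edges $A\to Y$, $A\to\tilde A$ and $Y\to\tilde A$. The outcome is either observed, or hidden with an observed report $\tilde Y$ whose parents are $A$ and $Y$. Every node follows (2) with main effects and a fixed link. Assume that each true variable has a positive coefficient in the regression of its own report. The risk difference is

$$RD=\mathbb E\big[p(Y=1\mid A=1,U,X)-p(Y=1\mid A=0,U,X)\big].$$

**Corollary 1.** *In this model, the risk difference and all error rates are identified at almost every parameter. Under the conditions of Theorem 3, they are identified at the given parameter.*

*Proof.* A competitor is equivalent to the truth, through a graph automorphism that fixes the observed nodes. The parents of $\tilde A$ are $A$ and $Y$, and $A\to Y$, so both are fixed. Exchanging the labels of either would reverse its effect on its own report. Relabeling $U$ changes neither $RD$ nor the error rates. ∎

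With $Y$ observed and a scalar covariate, this model has $9+4k$ parameters. Proposition 1 gives a lower bound of order $\varepsilon^{-4}$ observations for learning them without confounders, and $\varepsilon^{-8}$ with one confounder.

**Unrestricted non-differential errors:** The error rates need not follow any regression.

**Corollary 2.** *Let $A\to Y$ follow (2), and observe $(X,Y,\tilde A)$. Suppose $p(\tilde A=1\mid A=a,Y,x)=r_a(x)$, where $r_0<r_1$ are arbitrary unknown functions. For almost every value of the regression coefficients, and all such $r_0,r_1$, the propensity model, the outcome model, $r_0$ and $r_1$ are identified.*

*Proof.* Theorem 2 with $O=\{Y\}$ determines $p(a,y\mid x)$ up to the labels of $A$. We have

$$\operatorname{Cov}(\tilde A,Y\mid x)=(r_1(x)-r_0(x))\operatorname{Cov}(A,Y\mid x),$$

and the last covariance is nonzero because the edge is active. Its sign is therefore known, which fixes the labels. Finally, the two equations $p(\tilde A=1,y\mid x)=\sum_ar_a(x)\,p(a,y\mid x)$ have determinant $\operatorname{Cov}(A,Y\mid x)\ne0$. ∎

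The setting of Adams et al. is $r_0=0$ and $r_1=1-\tau$.

**Occupancy and positive-unlabeled models:** When the target itself is underreported, only the product of an occurrence probability and a detection probability is observed.

**Corollary 3.** *For any links $F_1,F_2$ and almost every $B$, the function $F_1(B_1z(x))\,F_2(B_2z(x))$ determines its two factors up to order.*

*Proof.* Let $G(t)=F_1(t_1)F_2(t_2)$. A nontrivial polynomial relation between its two derivatives would make $F_1'/F_1$ rational. This function is integrable at $+\infty$, because $\log F_1\to0$. A rational function that is integrable at $+\infty$ is also integrable at $-\infty$, which contradicts $F_1(-\infty)=0$. So $G$ is regular, and Theorem 1 applies.

Now $G(t+Lv)\to1$ exactly when both coordinates of $v$ are positive. So $M$ maps the open positive quadrant onto itself, and is a permutation times a positive diagonal matrix. Setting one coordinate of $s$ to zero and sending the other to $+\infty$ matches the factors. ∎

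## 7 Related work

The closest results identify constant error rates from the shape of one regression (Hausman et al., 1998; Adams et al., 2019; Duan et al., 2021). For that narrower setting they give sharper conditions than ours, and Duan et al. also cover discrete covariates. Hochstedler Webb and Wells (2023) fit two-sided, covariate-dependent error models and address label switching. Mahajan (2006), Lewbel (2007) and Hu (2008) avoid parametric assumptions by using instruments or similar exclusions.

The ecological version of the problem is discussed by Knape and Korner-Nievergelt (2015) and Sólymos and Lele (2016). For logistic links, identification of a product up to order is known (Shajarisales et al., 2020; Furmańczyk et al., 2023; Tomo et al., 2026), so the new part of Corollary 3 is the arbitrary links. Auder et al. (2018) identify mixtures of binary regressions with constant weights. Escanciano et al. (2016) use nonlinearity in place of exclusion restrictions in a class of two-index models.

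The logistic case of (2) is a sigmoid belief network (Neal, 1992) with covariates. Generic identifiability results for discrete hidden variables usually rely on several observed children of the hidden nodes (Allman et al., 2009, 2015; Zhang et al., 2026). Fefferman (1994) reconstructed generic deterministic tanh networks from their complex singularities, and our logit argument in Theorem 3 follows that idea.

Comparing tangent spaces at a generic coincidence is a familiar device in tensor identifiability (Chiantini and Ottaviani, 2012). Identity (5) is the one behind John's (1938) equations for integrals over lines. To our knowledge, Theorem 1 and the recovery of an arbitrary hidden network in Theorems 2 and 3 are new.

## 8 Discussion

The identifiability found by Adams et al. is an instance of a general fact. It does not depend on one-sided errors, constant error rates, or a special link. Once every variable has an analytic binary regression on a continuous covariate, the whole hidden system is generically determined.

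This generality is also a reason for caution. In Corollary 2, the size of the effect is determined by $p(Y\mid X)$ alone, and the report is needed only for its sign. An identifiability proof for a full likelihood model is therefore no evidence that the measurements are informative. Our theorems assume correctly specified regressions, and Proposition 1 shows that identified parameters can be very hard to distinguish. We agree with Adams et al. that such fits should be reported together with a sensitivity analysis.

Several questions remain. Submodels with structural zeros or with nodes unaffected by the covariates are not covered by Theorem 2, although Theorem 1 can be applied to them directly when they are regular. We do not know whether rational independence is needed for the logit link. Finally, we have no upper bound to match Proposition 1, and such a bound would tell analysts which hidden structures a study of a given size can recover.

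## A Proof of Theorem 3 for probit and cloglog models

We use three classical results.

- **Ostrowski (1946).** Let $K\supseteq\mathbb C(\xi)$ be a field of meromorphic functions closed under differentiation. If $h_1,\dots,h_r$ have derivatives in $K$ and are algebraically dependent over $K$, then a nontrivial constant linear combination of them lies in $K$.
- **Liouville (see Rosenlicht, 1972).** The exponential of a quadratic polynomial has no elementary antiderivative.
- **Borel (1897).** If $h_1,\dots,h_r$ are entire and no two differ by a constant, then $e^{h_1},\dots,e^{h_r}$ are linearly independent over $\mathbb C$.

*Proof for probit.* Let $\Phi$ be the normal distribution function. We claim that the functions $h_k=\Phi(a_k\xi+b_k)$, for distinct pairs $(a_k,b_k)$ with $a_k>0$, are algebraically independent.

The derivative of $h_k$ is a nonzero multiple of $e^{g_k}$, where $g_k=-a_k^2\xi^2/2-a_kb_k\xi$. These polynomials are distinct. Let $\Lambda$ be the additive group they generate, and put $K=\mathbb C(\xi,e^{g_1},\dots,e^{g_r})$. The functions $e^g$, $g\in\Lambda$, are linearly independent over $\mathbb C(\xi)$, as their growth rates at $+\infty$ show. So each homomorphism $\chi:\Lambda\to\mathbb C^\times$ defines an automorphism $e^g\mapsto\chi(g)e^g$ of $K$ that commutes with differentiation.

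If the claim fails, Ostrowski's theorem gives a nontrivial combination $\sum_k\gamma_ke^{g_k}$ with an antiderivative in $K$. Then $\sum_k\gamma_k\chi(g_k)e^{g_k}$ has one for every $\chi$. By independence of characters, the vectors $(\chi(g_k))_k$ span $\mathbb C^r$. So some $e^{g_k}$ has an antiderivative in $K$, contrary to Liouville's theorem. This proves the claim.

Using $\Phi(-s)=1-\Phi(s)$, write both sides of (10) as polynomials in such functions. Nodes with slope zero contribute constants. By the claim, the two polynomials are equal. Hence (10) still holds when each nonzero absolute slope is given its own variable.

The left side depends on all $N$ of the variables belonging to $|w_1|,\dots,|w_N|$. So each of these absolute slopes occurs in the competitor. The competitor has at most $N$ nodes, so each occurs exactly once. This gives the bijection and the identity with separate variables. ∎

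*Proof for cloglog.* Here $F(s)=1-\exp(-e^s)$. Both sides of (10) are linear combinations of functions

$$\exp\Big(-\sum_a\gamma_ae^{a\xi}\Big),$$

where $a$ ranges over the distinct nonzero slopes of the two networks. Distinct vectors $(\gamma_a)$ give exponents whose difference is not constant. By Borel's theorem, the two sides have the same coefficients. Hence (10) still holds when each nonzero slope is given its own variable. As in the probit case, each $w_i$ then occurs exactly once in the competitor, which completes the proof. ∎
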